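# Sharp Moment Thresholds for Least Squares in Monotone Linear Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares estimation of a monotone linear index model is known to attain the rate $n^{-1/3}$ under light-tailed errors. This paper finds how many conditional error moments are needed in the worst case when there are $k\ge4$ regressors. The true link takes values in $[0,1]$, the coefficient set is bounded, one regressor has a bounded conditional density, and the others have finite variance. If the fitted link is confined to $[0,1]$, the threshold for the cube-root rate is $3-4/(k+1)$. If the fitted link is merely monotone and the index is regularly identified, the threshold is $4(k-1)/(k+1)$ for the cube-root rate and $2(k-1)/(k+1)$ for consistency. In a linear regression with uniform design on a suitable convex body, the latter estimator of the index can be inconsistent under errors with finite mean, and its error can be $n^{-2/(k+3)+o_p(1)}$ under errors with finite variance.

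JEL Classification: C14

Keywords: Monotone Linear Index Model; Semiparametric Least Squares Estimation; Heavy Tails; Random Polytopes; Lower Bounds

## 1 Introduction

Entropy bounds are the usual route to the asymptotics of least squares (LS) in the model $y=F_0(b_0\cdot x)+\epsilon$ with an unknown nondecreasing link. Tanaka (2018) bounds the bracketing entropy of the model by a multiple of $1/\delta$ in every dimension $k$. He deduces the rate $n^{-1/3}$ when the response is bounded and the fitted link takes values in $[0,1]$. Balabdaoui, Durot and Jankowski (2019) reach that rate without bounding the fitted link, under exponential moments and their own conditions on the design. When the index is known, a finite variance is enough [Zhang (2002)].

For an unknown index and heavy tails, the closest results concern general bounded classes. For the entropy above, Han and Wellner (2019) give the rate $n^{-1/3}\vee n^{-1/2+1/(2p)}$ if the error is independent of $x$ and has slightly more than $p$ moments. They also show that entropy alone can give nothing better. Local envelopes refine this theory [Han and Wellner (2018), Kuchibhotla and Patra (2022)], and that idea is used below. The damage that one outlier can do on a nonconvex class is known from unimodal regression, where Baraud (2026) obtains inconsistency by giving one error the variance $n$. None of these results locates the moment threshold of the linear index class.

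This paper determines how far the boundedness conditions in Tanaka's LS results can be relaxed. Keep his assumptions on the design and the true link, let $k\ge4$, and suppose that $E(|\epsilon|^p\mid x)$ is bounded. Measure the error in $L_2(P)$ after clipping the fit to $[0,1]$. The following conditions are shown to be sufficient.

| Fitted link | Consistency | Rate $n^{-1/3}$, regularly identified index | Rate $n^{-1/3}$, no identification condition |
|---|---|---|---|
| values in $[0,1]$ | $p\ge1$ | $p\ge2$ | $p\ge3-\frac4{k+1}$ |
| any monotone function | $p>\frac{2(k-1)}{k+1}$ | $p\ge\frac{4(k-1)}{k+1}$ | $p\ge\frac{6(k-1)}{k+1}$ |

None of the four dimension-dependent thresholds can be lowered. Below the rate thresholds, the worst-case exponent is found for every $p\ge2$. The counterexamples do not vary with $n$, and they have a nonconstant link, an identified index and independent symmetric errors. The dimension matters because tilting the index by at most $s$ can bring as many as $(ns)^{(k-1)/(k+1)}$ different observations to the top of the ranking. There, a monotone link can fit an outlier by itself.

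Section 2 fixes the setting. Section 3 bounds the LS criterion and constructs the extremal design. Section 4 derives the thresholds, and Section 5 concludes.

## 2 Definitions

Let $k\ge2$, write $x=(x_1,z)$ with $z\in\mathbb R^{k-1}$, and put
$$\alpha=\frac2{k+1},\qquad \beta=1-\alpha=\frac{k-1}{k+1}.$$
The law of $x$ is $P$, the $L_2(P)$ norm is $\|\cdot\|$, and the Euclidean norm is $|\cdot|$. Write $F\circ b(x)=F(b\cdot x)$. The class $\Theta_1^\infty$ consists of all $F\circ b$ with $F:\mathbb R\to\mathbb R$ nondecreasing and $b\in B_1$. Its subclass $\Theta_1$ has $0\le F\le1$. The clipped version of $\theta$ is $\bar\theta=(\theta\vee0)\wedge1$.

The data $(y_i,x^i)$, $i\le n$, are independent draws from
$$y=\theta_0(x)+\epsilon,\qquad \theta_0=F_0\circ b_0\in\Theta_1,\qquad E(\epsilon\mid x)=0.$$
The following assumptions hold throughout. They are those of Tanaka (2018, Theorem 3.2) with $r=2$.

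(i) $E|z|^2<\infty$.

(ii) Given $z$, the variable $x_1$ has a Lebesgue density bounded by a constant.

(iii) $B_1$ is a bounded subset of $\{1\}\times\mathbb R^{k-1}$.

Condition $(M_p)$ means that $E(|\epsilon|^p\mid x)\le\sigma^p$ for a constant $\sigma$. Constants $C$, and those implicit in $\lesssim$, may depend on the model but not on $n$ or the scale parameters. Estimators are taken to be measurable, and other suprema are read with outer probability.

**Definition 2.1** The gain of $\theta$, with $g=\theta-\theta_0$, is
$$\Gamma_n(\theta)=\sum_i\{\epsilon_i^2-(y_i-\theta(x^i))^2\}=\sum_i\{2\epsilon_ig(x^i)-g(x^i)^2\}.$$
A *restricted* LS estimator $\hat\theta_n=\hat F_n\circ\hat b_n$ is any maximizer of $\Gamma_n$ over $\Theta_1$. An *unrestricted* one is any maximizer over $\Theta_1^\infty$. In both cases $\bar\theta_n$ denotes the clipped estimator.

**Definition 2.2** The index is *identified at order* $\kappa\in[0,1]$ if
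$$|b-b_0|\lesssim\|F\circ b-\theta_0\|^\kappa\tag{2.1}$$
for all nondecreasing $F:\mathbb R\to[0,1]$ and all $b\in B_1$. Order $0$ is no restriction, by (iii). Order $1$ is called *regular* identification.

**Definition 2.3** Let $B(s)=\{b\in\{1\}\times\mathbb R^{k-1}:|b-b_0|\le s\}$ and $H(b,x)=\{x':b\cdot x'\ge b\cdot x\}$. The local wet part of a Borel set $A$, and the best rank of $x^i$, are
$$W(A,s,t)=\{x\in A:P(A\cap H(b,x))\le t\text{ for some }b\in B(s)\},$$
$$d_i(s)=\min_{b\in B(s)}\#\{j\le n:x^j\in H(b,x^i)\}.$$

Two known counting results will be used.

**Example 2.4** Consider the concave 1-Lipschitz functions on $\{|z|\le R\}$ that vanish at $0$. For every $\varepsilon>0$ they have an $\varepsilon R$-net in the supremum norm whose log-cardinality is $\lesssim\varepsilon^{-(k-1)/2}$ [Bronshtein (1976); van der Vaart and Wellner (1996), Corollary 2.7.10].

**Example 2.5** As $b$ ranges over $\{1\}\times\mathbb R^{k-1}$, the numbers $b\cdot x^1,\dots,b\cdot x^n$ have $\lesssim n^{2k-2}$ orderings, ties included. Indeed, the orderings are the faces of an arrangement of at most $\binom n2$ hyperplanes in $\mathbb R^{k-1}$ [cf. Cover (1967); Tanaka (2018), Theorem 3.1]. Each ordering gives a closed convex set of fitted vectors, so both LS estimators exist.

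## 3 Theorems

The first theorem counts the points that a small tilt can bring near the top. Its proof localizes the entropy argument of Brunel (2017), and then uses sampling arguments of Bárány and Larman (1988) and Clarkson and Shor (1989). Applied to $-x$, it also covers the bottom of the ranking.

**Theorem 3.1** Uniformly in $A$, $s,t>0$ and $l\ge1$,
$$P\,W(A,s,t)\lesssim t+s^\beta t^\alpha,\qquad E\,\#\{i:d_i(s)\le l\}\lesssim l+(ns)^\beta l^\alpha.$$

(Proof) Let $U_m$ be the set of $x\in A$ for which some $b\in B(s)$ satisfies $b\cdot x>b\cdot x^j$ for all $j\le m$ with $x^j\in A$. It contains none of $x^1,\dots,x^m$. We first show that
$$E\,P(U_m)\lesssim m^{-1}+s^\beta m^{-\alpha}.\tag{3.1}$$
A point $x\in A$ lies in $U_m$ exactly when $b_0\cdot x$ exceeds
$$\min_{|a|\le s}\Big\{\max_{j\le m,\ x^j\in A}(b_0\cdot x^j+a\cdot z^j)-a\cdot z\Big\}.$$
Hence $U_m=A\cap\{b_0\cdot x-s\varphi(z)>u\}$, where $u\in[-\infty,\infty)$ and $\varphi$ is concave and 1-Lipschitz with $\varphi(0)=0$.

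For $j\ge0$, apply Example 2.4 with radius $2^j$ and relative accuracy $\varepsilon2^{j/2}$. Use the resulting net on the shell $2^{j-1}<|z|\le2^j$, or on the unit ball if $j=0$. After an upward shift this gives functions $\varphi_1,\dots,\varphi_N$, with $\log N\lesssim\varepsilon^{-(k-1)/2}$, such that every $\varphi$ satisfies
$$\varphi\le\varphi_\nu\le\varphi+2\varepsilon(1+2|z|)^{3/2}$$
for some $\nu$. The set $A_{\nu,u}=A\cap\{b_0\cdot x-s\varphi_\nu(z)>u\}$ then lies in $U_m$, and $P(U_m\setminus A_{\nu,u})\le Cs\varepsilon$ by (i) and (ii).

For fixed $\nu$ the sets $A_{\nu,u}$ are nested, and their probability is continuous in $u$. So the chance that one of probability above $w$ contains no sample point is at most $\exp(-mw)$. Therefore $\Pr\{P(U_m)>Cs\varepsilon+w\}\le N\exp(-mw)$ and
$$E\,P(U_m)\lesssim s\varepsilon+(1+\varepsilon^{-(k-1)/2})/m.$$
The choice $\varepsilon=(ms)^{-\alpha}$ gives (3.1).

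For the first claim, assume $t\le1/2$ and take $m=\lfloor1/(2t)\rfloor$. Each point of $W(A,s,t)$ lies in $U_m$ with probability at least $1-mt\ge1/2$. Thus $P\,W(A,s,t)\le2E\,P(U_m)$.

For the second, assume $l\le(n-1)/2$ and take $A=\mathbb R^k$ and $m=\lfloor(n-1)/(2l)\rfloor$. A random $m$-subset of $n-1$ points avoids any $l$ given points with probability at least $1/2$. By exchangeability, $\Pr\{d_n(s)\le l\}\le2\Pr\{x^n\in U_m\}$, and (3.1) applies. ■

Three lemmas prepare the bound on the gain. In the first two, $\xi=(\xi_1,\dots,\xi_n)$ has independent centered coordinates with variances at most $\tau^2$. The envelope of $T\subset\mathbb R^n$ is the vector with entries $e^T_i=\sup_{v\in T}|v_i|$. The first lemma is a truncation argument of Fuk–Nagaev type, combined with Yurinskii's martingale method.

**Lemma 3.2** For each $\eta>0$ there are $J$ and $n_0$, depending only on $(k,\eta)$, with the following property. Let $n\ge n_0$, and take at most $n^{2k}$ bounded nonempty sets $T\subset\mathbb R^n$. With probability at least $1-2/n$, all of them satisfy
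$$\sup_{v\in T}\xi\cdot v\le E\sup_{v\in T}\xi\cdot v+\tau|e^T|n^\eta+J\max_i|\xi_i|e_i^T.$$

(Proof) Fix $T$, write $e=e^T$, and put $\lambda=\tau|e|n^{\eta/2}$, which may be assumed positive. Let $Z$ be the supremum, and let $Z'$ be its analogue for $\xi_i'=\xi_i\mathbb I\{|\xi_i|e_i\le\lambda\}$. Then
$$|Z-Z'|\le\sum_i|\xi_i|e_i\,\mathbb I\{|\xi_i|e_i>\lambda\}.$$
This sum has mean at most $\tau^2|e|^2/\lambda\le\lambda$. By independence, it has $J$ or more nonzero terms with probability at most $(\tau^2|e|^2/\lambda^2)^J=n^{-\eta J}$. Take $J=\lceil(2k+1)/\eta\rceil$.

The $i$-th martingale difference of $Z'$ is bounded in absolute value by $e_i(|\xi_i'|+E|\xi_i'|)\le2\lambda$. Its conditional variance is at most $4\tau^2e_i^2$. Since $\exp(u)\le1+u+u^2$ for $|u|\le1$,
$$E\exp\{(Z'-EZ')/(2\lambda)\}\le\exp(\tau^2|e|^2/\lambda^2)\le\exp(1).$$
Thus $Z'\le EZ+\lambda+2\lambda\{1+(2k+1)\log n\}$ except with probability $n^{-2k-1}$. A union bound over $T$ finishes the proof. ■

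The next lemma is a variant of the finite-variance bound of Zhang (2002).

**Lemma 3.3** Let $\mathcal M$ be the set of nondecreasing vectors in $[0,1]^n$. For $f^*\in\mathcal M$ and $c>0$,
$$E\sup_{f\in\mathcal M}\{\xi\cdot(f-f^*)-c|f-f^*|^2\}\le C(\tau,c)\,n^{1/3}.$$

(Proof) By symmetry it suffices to treat the coordinates with $f_i>f_i^*$. Their contribution is
$$\int_0^1\sum_{i:\,f_i^*\le u<f_i}\{\xi_i-2c(u-f_i^*)\}\,du.$$
Let $m(u)=\#\{i:f_i^*\le u\}$. The inner sum runs over a final segment of $\{1,\dots,m(u)\}$.

For $j\ge0$ with $2^j\le m(u)$, let $S_j(u)$ be the largest absolute sum of the $\xi_i$ over final segments of length below $2^{j+1}$. Doob's inequality gives $ES_j(u)^2\le8\tau^22^j$. Let $\Delta_j(u)$ be the value of $u-f_i^*$ at the $\lceil2^{j-1}\rceil$-th index from the end. A segment with length in $[2^j,2^{j+1})$ contributes at most $S_j(u)-c2^j\Delta_j(u)$. Because $(S-w)_+\le\min(S,S^{3/2}w^{-1/2})$,
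$$E\{S_j(u)-c2^j\Delta_j(u)\}_+\lesssim\min\{2^{j/2},\,2^{j/4}\Delta_j(u)^{-1/2}\}.$$

If $\Delta_j(u)\le h$, then $[u-h,u]$ contains at least $2^{j-1}$ of the $f_i^*$. The set of such $u$ has Lebesgue measure at most $nh2^{1-j}$. Hence $\int\Delta_j^{-1/2}du\lesssim(n2^{-j})^{1/2}$, where the integral is over $u\in[0,1]$ with $2^j\le m(u)$. The expectation in the lemma is therefore
$$\lesssim\sum_{j\ge0}\min(2^{j/2},n^{1/2}2^{-j/4})\lesssim n^{1/3}.\qquad■$$

The third lemma bounds the extra gain from leaving $[0,1]$. Put
$$D_n(s)=\sum_{l=1,2,4,\dots;\ l\le2n}\{l^{1-p/2}+(ns)^\beta l^{\alpha-p/2}\}.$$
By Theorem 3.1, $E\sum_id_i(s)^{-p/2}\lesssim D_n(s)$.

**Lemma 3.4** There is a random variable $R_n(s)$ such that $\Gamma_n(\theta)\le\Gamma_n(\bar\theta)+R_n(s)$ for all $\theta=F\circ b\in\Theta_1^\infty$ with $b\in B(s)$. It satisfies
$$\Pr\{R_n(s)>M\}\lesssim D_n(s)M^{-p/2}+r_n$$
in each of the following cases.

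(a) $(M_p)$ holds with $p\ge2$, and $M\ge n^{1/3}$. Here $r_n=1/n$.

(b) $1<p<2$, $\Pr\{|\epsilon|>u\mid x\}\le(\sigma/u)^p$ for all $u>0$, and $M\ge cn$ for a fixed $c>0$. Here $r_n\to0$.

(Proof) Let $f^+$ and $f^-$ be the vectors of values of $(\theta-1)_+$ and $(-\theta)_+$ at the sample points. Since $0\le\theta_0\le1$,
$$\Gamma_n(\theta)-\Gamma_n(\bar\theta)\le\sum_i\{2\epsilon_if_i^+-(f_i^+)^2\}+\sum_i\{-2\epsilon_if_i^--(f_i^-)^2\}.$$
Let $Z_+$ be the supremum of $\sum_i\epsilon_if_i$ over vectors $f_i=F(b\cdot x^i)$ with $F\ge0$ nondecreasing, $b\in B(s)$ and $|f|\le1$. Define $Z_-$ in the same way from $(-x^i,-\epsilon_i)$. Then $R_n(s)=Z_+^2+Z_-^2$ has the first property, and it suffices to bound $Z_+$.

Condition on the design, and let $T$ collect the vectors $f$ that arise from one ordering. List the observations from the top. The $i$-th coordinate of $f$ is then at most $i^{-1/2}$, so $|e^T|^2\le1+\log n$. Likewise $e_i^T\le d_i(s)^{-1/2}$. Summation by parts and Doob's inequality on each block $2^j\le i<2^{j+1}$ give $E\sup_T\xi\cdot f\lesssim\tau\log n$. By Example 2.5 and Lemma 3.2, for large $n$ and with probability at least $1-2/n$,
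$$\max_T\sup_{f\in T}\xi\cdot f\le\tau n^{2\eta}+J\max_i|\xi_i|d_i(s)^{-1/2}.$$

In case (a), take $\xi_i=\epsilon_i$ and $\eta=1/20$.

In case (b), put $\ell=n^{1/p}\log n$ and $\xi_i=\epsilon_i\mathbb I\{|\epsilon_i|\le\ell\}-\mu_i$, where $\mu_i$ is the conditional mean of the truncated error. With probability tending to one, no error is truncated. Also $|\mu_i|\lesssim\ell^{1-p}\to0$, so $\sum_i\mu_if_i=o(\sqrt n)$ uniformly in $f$. Finally $\tau^2\lesssim\ell^{2-p}$, so $\tau n^{2\eta}=o(\sqrt n)$ for small $\eta$.

In both cases, except with probability $O(r_n)$,
$$Z_+\le\tfrac12\sqrt M+J\max_i|\epsilon_i|d_i(s)^{-1/2}.$$
A union bound over $i$ gives $\Pr\{Z_+^2>M/2\}\lesssim M^{-p/2}E\sum_id_i(s)^{-p/2}+r_n$. ■

From now on, set
$$q=\begin{cases}p-\alpha&\text{for the restricted class }\Theta_1,\\ p/2&\text{for the unrestricted class }\Theta_1^\infty.\end{cases}\tag{3.2}$$
Let $\Lambda_n(s)$ be the supremum of $\Gamma_n(\theta)+\frac n4\|\bar\theta-\theta_0\|^2$ over all $\theta=F\circ b$ in the class under study with $b\in B(s)$.

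**Theorem 3.5** Assume $(M_p)$ with $p\ge2$ and $(k,p)\ne(3,2)$. For all $s,M>0$,
$$\Pr\{\Lambda_n(s)>M\}\lesssim\frac{n^{1/3}}M+\frac{(ns)^\beta}{M^q}+\frac1n.$$

(Proof) We may assume that $n$ is large, that $M\ge C_0n^{1/3}$ for a large constant $C_0$, and, by (iii), that $s\lesssim1$. Steps 1–4 treat the restricted class.

*Step 1: comparison of norms.* Intersections of two half-spaces form a VC class. By the relative deviation inequalities for such classes [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1], with probability at least $1-1/n$ every such set $A$ satisfies
$$\tfrac12nP(A)-C\log n\le\#\{i:x^i\in A\}\le2nP(A)+C\log n.$$
For $\theta\in\Theta_1$ and $g=\theta-\theta_0$,
$$g^2=2\iint_{0<u<w<1}\big(\mathbb I\{\theta_0\le u,\ \theta>w\}+\mathbb I\{\theta\le u,\ \theta_0>w\}\big)\,du\,dw.$$
On the same event, therefore, all $\theta\in\Theta_1$ satisfy
$$\tfrac12n\|g\|^2-C\log n\le\sum_ig(x^i)^2\le2n\|g\|^2+C\log n.\tag{3.3}$$

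*Step 2: the envelope over all directions.* Let $\Theta(\delta)$ consist of the $\theta=F\circ b\in\Theta_1$ with $b\in B(s)$ and $\|\theta-\theta_0\|\le\delta$. Put $G_\delta=\sup_{\Theta(\delta)}|\theta-\theta_0|$. We claim that
$$EG_\delta^p\lesssim\delta+s^\beta\delta^{2\alpha}.\tag{3.4}$$
This is trivial for $\delta\ge1$, so let $\delta<1$. For $h\le1$, divide $\mathbb R^k$ into at most $3/h$ sets $A$ on each of which $\theta_0$ varies by at most $h/2$. Suppose $x\in A$ and $\theta(x)-\theta_0(x)>h$. Then $\theta-\theta_0>h/2$ on $A\cap H(b,x)$, so $x\in W(A,s,4\delta^2/h^2)$. Negative deviations are symmetric. Theorem 3.1 gives
$$P\{G_\delta>h\}\lesssim h^{-1}\min\{1,\ (\delta/h)^2+s^\beta(\delta/h)^{2\alpha}\}.$$
If $k\ge3$, then $p>1+2\alpha$, and
$$EG_\delta^p\lesssim\int_0^1h\min(1,\delta^2h^{-3})\,dh+s^\beta\delta^{2\alpha}\int_0^1h^{p-2-2\alpha}dh\lesssim\delta^{4/3}+s^\beta\delta^{2\alpha}.$$
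If $k=2$, then $EG_\delta^p\lesssim\int_0^1h\min(1,\delta^{4/3}h^{-7/3})\,dh\lesssim\delta^{8/7}$. This proves (3.4).

*Step 3: a single ordering.* Condition on a design satisfying (3.3), and let $\delta\ge n^{-1/3}$. Let $T$ consist of the vectors $(g(x^i))_i$ from those $\theta\in\Theta(\delta)$ whose $b$ induces a given ordering. If $T$ is nonempty, fix $v^*\in T$ with fitted vector $f^*$, and relabel the sample in increasing order. Every $v\in T$ equals $v^*+f-f^*$ for some $f\in\mathcal M$ with $|f-f^*|^2\le12n\delta^2$. Lemma 3.3, with $c$ small, gives
$$E\sup_{v\in T}\sum_i\epsilon_iv_i\le Cn^{1/3}+n\delta^2/128.\tag{3.5}$$

Next, sort the $f_i^*$ into bins of width $h/2$. If $f_i-f_i^*>h$, then $f_j-f_j^*>h/2$ for all $j\ge i$ in the same bin. So $i$ is among the last $48n\delta^2/h^2$ indices of its bin. Negative deviations are symmetric. Hence at most $Cn\delta^2h^{-3}$ coordinates of the envelope of $T-v^*$ exceed $h$. Integrating in $h$ and using $|v^*|^2\le\min(n,3n\delta^2)$, we get $|e^T|^2\lesssim n\delta^{4/3}$. Thus
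$$|e^T|\lesssim n^{-1/18}\,n\delta^2.\tag{3.6}$$

*Step 4: all orderings and radii.* Put $n\delta_j^2=2^jM$ for $j=0,1,\dots$, stopping at the first $\delta_j\ge1$. Step 3 produces at most $n^{2k}$ sets $T$ in all. Apply Lemma 3.2 with $\eta=1/20$, together with (3.5) and (3.6). Except with probability $3/n$, (3.3) holds and, for all $j$ and all $\theta\in\Theta(\delta_j)$,
$$2\sum_i\epsilon_ig(x^i)\le Cn^{1/3}+\frac{n\delta_j^2}{32}+2J\max_i|\epsilon_i|G_{\delta_j}(x^i).$$
By $(M_p)$ and (3.4), the probability that the last term exceeds $n\delta_j^2/32$ for some $j$ is
$$\lesssim\sum_j\frac{n(\delta_j+s^\beta\delta_j^{2\alpha})}{(n\delta_j^2)^p}\lesssim n^{1/2}M^{1/2-p}+(ns)^\beta M^{\alpha-p}\le\frac{n^{1/3}}M+\frac{(ns)^\beta}{M^{p-\alpha}}.$$

Suppose none of these exceptional events occurs. Given $\theta$, take the least $j$ with $\|g\|\le\delta_j$, so that $n\delta_j^2\le M+2n\|g\|^2$. By (3.3),
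$$\Gamma_n(\theta)\le Cn^{1/3}+\frac{M+2n\|g\|^2}{16}-\frac n2\|g\|^2\le M-\frac n4\|g\|^2$$
when $C_0$ is large. This is the claim for $\Theta_1$.

*Step 5: the unrestricted class.* Passing to $\Theta_1^\infty$ increases $\Lambda_n(s)$ by at most $R_n(s)$. Apply Lemma 3.4(a), noting that $D_n(s)\lesssim\log n+(ns)^\beta$ and $p-\alpha\ge p/2\ge1$. ■

The last theorem of this section gives one design that nearly attains the wet-part bound for all small $s$ at once. Let $\psi(z)=\exp(-1/|z|)$, with $\psi(0)=0$, and put
$$K=\{(x_1,z):|z|\le1/4,\ |x_1|\le1-\psi(z)\}.$$

**Theorem 3.6** The set $K$ is a convex body. Let $b_0=(1,0,\dots,0)$, $L=\log(1/s)\ge4$ and $0<t\le s(4L^2)^{-(k+1)}$. There are a set $S\subset K\cap\{x_1\ge1/2\}$ and a continuous map $x\mapsto b_x$ from $S$ to $B(sL^2)\subset B(1)$ such that
$$\operatorname{vol}(S)\gtrsim L^{-2(k-1)}s^\beta t^\alpha,\qquad\operatorname{vol}\{K\cap H(b_x,x)\}\lesssim t\quad(x\in S).$$

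(Proof) The Hessian of $\psi$ has radial eigenvalue $\psi(z)(1-2|z|)/|z|^4$ and tangential eigenvalues $\psi(z)/|z|^3$. For $|z|\le1/4$ all of them are at least $64\psi(z)$, so $K$ is convex.

Put $r=1/L$. On the annulus $r-r^2\le|z|\le r$ we have $s\exp(-2)\le\psi\le s$ and $|\nabla\psi|\le sL^2$. The Hessian there is at least $8sI$. Choose a closed ball of radius $r^2/2$ in the annulus, and let $Q$ be the concentric ball of radius $r^2/4$. Put $\omega=s^\beta t^\alpha$, so that $\sqrt{\omega/s}\le r^2/4$. Define
$$S=\{(x_1,z):z\in Q,\ 0\le1-\psi(z)-x_1\le\omega\},\qquad b_x=(1,\nabla\psi(z)).$$
The volume of $S$ is $\omega\operatorname{vol}(Q)$, as required.

Let $x\in S$ and $x'=(x_1',z')\in K\cap H(b_x,x)$. Then
$$\{1-\psi(z')-x_1'\}+\{\psi(z')-\psi(z)-\nabla\psi(z)\cdot(z'-z)\}\le\omega,$$
and both braces are nonnegative. The second is at least $4\omega$ when $|z'-z|=\sqrt{\omega/s}$, and by convexity also at larger distances. So $z'$ lies in a ball of radius $\sqrt{\omega/s}$. Given $z'$, the first brace confines $x_1'$ to an interval of length $\omega$. The volume is therefore $\lesssim\omega(\omega/s)^{(k-1)/2}=t$. ■

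## 4 Applications

### 4.1 Notations and Models

The lower bounds use two models. In both, $b_0=(1,0,\dots,0)$, $B_1=B(1)$, and $\epsilon$ is symmetric and independent of $x$.

**Example 4.1** The regressor is uniform on $K$. The link is $F_0(u)=1/2+u/4$ on $[-1,1]$, continued by constants. Thus $y=1/2+x_1/4+\epsilon$. Set $\kappa=1$.

**Example 4.2** Fix $\kappa\in(0,1)$. The regressor has density proportional to $|x_1|^{2/\kappa-1}$ on $K$, and $F_0(u)=1/4+\frac12\mathbb I\{u>0\}$.

Both models satisfy (i)–(iii). Their densities are bounded, and bounded away from zero on $K\cap\{x_1\ge1/2\}$. Moreover,
$$\|F_0\circ b-\theta_0\|\lesssim|b-b_0|^{1/\kappa}.\tag{4.1}$$
In Example 4.1 this holds because $F_0$ is Lipschitz. In Example 4.2 the two functions differ only where $|x_1|\le|b-b_0|/4$.

Both indices are identified at order $\kappa$. Let $b=(1,a)$ with $0<|a|\le1$, and put $v=(|a|,-a/|a|)/8$. Since $b\cdot v=0$, every $g=F\circ b-\theta_0$ satisfies
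$$g(x)^2+g(x+v)^2\ge\tfrac12\{\theta_0(x+v)-\theta_0(x)\}^2.$$
In Example 4.1, integrate over $|x_1|\le1/4$, $|z|\le1/8$, where the difference in braces is $|a|/32$. In Example 4.2, integrate over $-|a|/12\le x_1\le-|a|/24$, $|z|\le1/8$. There the difference is $1/2$, and the density is $\gtrsim|a|^{2/\kappa-1}$ at both $x$ and $x+v$. In either case $\|g\|^2\gtrsim|a|^{2/\kappa}$, which is (2.1).

One selection rule is used twice. Call $i$ a *candidate* if $(x^i,\epsilon_i)$ lies in a prescribed set, and let $\mu$ be the expected number of candidates. Suppose that each candidate is *spoiled* with conditional probability at most $\pi$, given $(x^i,\epsilon_i)$. Then
$$\Pr\{\text{some candidate is not spoiled}\}\ge1-4/\mu-2\pi.\tag{4.2}$$
Indeed, Chebyshev's inequality bounds the chance of at most $\mu/2$ candidates by $4/\mu$. Markov's inequality bounds the chance of at least $\mu/2$ spoiled ones by $2\pi$.

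### 4.2 Consistency

**Theorem 4.3** For the restricted estimator, $\|\hat\theta_n-\theta_0\|\to0$ in probability whenever $E|\epsilon|<\infty$. For the unrestricted estimator, $\|\bar\theta_n-\theta_0\|\to0$ in probability if $(M_p)$ holds for some $p>\max(1,2\beta)$. In both cases $\hat b_n$ is consistent if the index is identified at a positive order.

(Proof) Write $\theta=\int_0^1\mathbb I\{\theta>u\}du$ for $\theta\in\Theta_1$. The functions $\epsilon\,\mathbb I_H(x)$, with $H$ a half-space, form a VC class with integrable envelope, hence a Glivenko–Cantelli class. The bound (3.3) uses no assumption on the errors. Together they give
$$\Gamma_n(\theta)\le o_p(n)-\tfrac n2\|\theta-\theta_0\|^2\quad\text{uniformly on }\Theta_1.$$
Since $\Gamma_n(\hat\theta_n)\ge0$, the first claim follows.

For the second, we may assume $p<2$. Fix $s$ with $B_1\subset B(s)$. Then $D_n(s)\lesssim(n^{1-p/2}+n^\beta)\log n=o(n^{p/2})$, so $R_n(s)=o_p(n)$ by Lemma 3.4(b). Hence $\Gamma_n(\bar\theta_n)\ge-o_p(n)$, and the display applies again. The last claim follows from (2.1). ■

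The number $2\beta$ cannot be lowered, even for a linear regression function.

**Theorem 4.4** Let $k\ge4$ and $1<p<2\beta$. In Example 4.1, let $\epsilon$ have Student's distribution with $p$ degrees of freedom. Every unrestricted LS estimator satisfies
$$\lim_{s\downarrow0}\ \limsup_{n\to\infty}\ \Pr\{|\hat b_n-b_0|\le s\}=0.$$

(Proof) Fix $\vartheta\in(0,1)$ and put $h=(\vartheta^2n^\beta)^{1/p}$, so that $h^2/n\to\infty$. Take $S$ from Theorem 3.6 with $L=4$ and $t=\vartheta/n$. Call $i$ a candidate if $x^i\in S$ and $\epsilon_i>h$. Then
$$\mu\gtrsim nt^\alpha h^{-p}=\vartheta^{\alpha-2}\ge1/\vartheta.$$
Call a candidate spoiled if $H_i=H(b_{x^i},x^i)$ contains another sample point. This has conditional probability $\lesssim\vartheta$. By (4.2), an unspoiled candidate exists with probability at least $1-C\vartheta$. For such an $i$, the function $y_i\mathbb I_{H_i}$ belongs to $\Theta_1^\infty$. Evaluating its gain shows that
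$$\Gamma_n(\hat\theta_n)\ge h^2-\sum_j(2|\epsilon_j|+1)=h^2-O_p(n).$$

If also $|\hat b_n-b_0|\le s$, then $\Gamma_n(\hat\theta_n)\le2\sum_j|\epsilon_j|+R_n(s)$. So $R_n(s)>h^2/2$, apart from an event of vanishing probability. Since $\alpha<p/2<1$, we have $D_n(s)\lesssim n^{1-p/2}+(ns)^\beta$, and $n^{1-p/2}=o(n^\beta)$. Lemma 3.4(b) yields
$$\limsup_n\Pr\{|\hat b_n-b_0|\le s\}\lesssim\vartheta+s^\beta\vartheta^{-2}.$$
Let $s\downarrow0$ and then $\vartheta\downarrow0$. ■

### 4.3 Rates of Convergence

With $q$ as in (3.2), define
$$\rho=\frac{q-\beta}{2q-\kappa\beta}.$$

**Theorem 4.5** Assume $(M_p)$ with $p\ge2$ and $(k,p)\ne(3,2)$. Let the index be identified at order $\kappa\in[0,1]$, and put $\delta_n=n^{-\min(1/3,\rho)}$. Then
$$\|\bar\theta_n-\theta_0\|=O_p(\delta_n),\qquad|\hat b_n-b_0|=O_p(\delta_n^\kappa).$$
In particular, $\delta_n=n^{-1/3}$ for the restricted estimator if $p\ge1+(2-\kappa)\beta$, and for the unrestricted estimator if $p\ge(6-2\kappa)\beta$.

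(Proof) Suppose $\delta<\|\bar\theta_n-\theta_0\|\le2\delta$. Then $\hat b_n\in B(C\delta^\kappa)$ by (2.1). Since $\Gamma_n(\hat\theta_n)\ge0$, it follows that $\Lambda_n(C\delta^\kappa)>n\delta^2/4$. By Theorem 3.5, this event has probability
$$\lesssim(n^{1/3}\delta)^{-2}+(n^\rho\delta)^{-(2q-\kappa\beta)}+1/n.$$
Sum over the values $\delta=2^jA\delta_n<1$ with $j\ge0$, where $A\ge1$. The total is $\lesssim A^{-2}+A^{-(2q-\kappa\beta)}+n^{-1}\log n$. This proves the first bound, and (2.1) gives the second. Finally, $\rho\ge1/3$ is equivalent to $q\ge(3-\kappa)\beta$. ■

**Theorem 4.6** Consider Example 4.1 or 4.2. Let $\epsilon$ have finite variance and $\Pr\{|\epsilon|>u\}=u^{-p+o(1)}$ as $u\to\infty$, where $p\ge2$ and $(k,p)\ne(3,2)$. For either type of LS estimator, if its exponent satisfies $\rho<1/3$, then
$$\|\bar\theta_n-\theta_0\|=n^{-\rho+o_p(1)},\qquad|\hat b_n-b_0|=n^{-\kappa\rho+o_p(1)}.$$

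(Proof) If $p>2$, then $(M_{p'})$ holds for every $p'\in(2,p)$. If $p=2$, it holds for $p'=2$. The upper bounds follow from Theorem 4.5, because $\rho$ is continuous in $p$.

For the lower bounds, fix $\rho'\in(\rho,1/3)$ and put
$$\delta=n^{-\rho'},\qquad M=n\delta^2,\qquad s=\delta^\kappa.$$
We first show that $\Gamma_n(\hat\theta_n)>M$ with probability tending to one.

Let $h=1/4$ in the restricted case and $h=\sqrt M$ in the unrestricted case, and put $t=\delta^2/h^2$. The ratio $t/s$ decays as a power of $n$, so Theorem 3.6 supplies $S$ and $b_x$ for large $n$. In both cases,
$$ns^\beta t^\alpha(M/h)^{-p}\asymp(ns)^\beta M^{-q}=n^\zeta,\qquad\zeta=(2q-\kappa\beta)(\rho'-\rho)>0.$$
Put $\gamma=\zeta/(2p)$, and call $i$ a candidate if $x^i\in S$ and $\epsilon_i>n^\gamma M/h$. Then $\mu\ge n^{\zeta/2-o(1)}\to\infty$.

For a candidate $i$, let $b=b_{x^i}$ and
$$\theta=F_0\circ b+h\,\mathbb I_{H(b,x^i)},\qquad g=\theta-\theta_0.$$
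Since $1/4\le F_0\le3/4$, this function belongs to the class under study. By (4.1) and Theorem 3.6,
$$n\|g\|^2\lesssim n(sL^2)^{2/\kappa}+nh^2t\le Mn^{o(1)}.$$
Given $(x^i,\epsilon_i)$, the function $g$ is fixed. The contribution of the other observations to $\Gamma_n(\theta)$ therefore has mean absolute value $\lesssim\sqrt n\|g\|+n\|g\|^2\le Mn^{o(1)}$. Call $i$ spoiled if that contribution is below $-n^\gamma M/4$. The conditional probability of this tends to zero uniformly.

At $x^i$ itself, $|F_0(b\cdot x^i)-\theta_0(x^i)|\le1/16$ in both examples. Hence $h/2\le g(x^i)\le2h\le\epsilon_i$ for large $n$, and
$$2\epsilon_ig(x^i)-g(x^i)^2\ge\epsilon_ig(x^i)\ge n^\gamma M/2.$$
By (4.2), $\Gamma_n(\hat\theta_n)\ge n^\gamma M/4>M$ with probability tending to one.

Now fix $\eta>0$, and let $q'$ be the value of (3.2) at $p'$. Since $M/n^{1/3}\to\infty$, Theorem 3.5 gives
$$\Pr\{|\hat b_n-b_0|\le n^{-\kappa\rho-\eta}\}\le o(1)+Cn^{\beta(1-\kappa\rho-\eta)-q'(1-2\rho')}.$$
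The definition of $\rho$ says that $\beta(1-\kappa\rho)=q(1-2\rho)$. So the exponent is negative when $(\rho',p')$ is close enough to $(\rho,p)$. This proves the lower bound for the index, and (2.1) transfers it to $\bar\theta_n$. ■

The error density proportional to $(1+|u|)^{-p-1}\{\log(2+|u|)\}^{-2}$ satisfies both $(M_p)$ and the tail condition of Theorem 4.6. So for $\kappa>0$, the exponent in Theorem 4.5 is attained whenever it is below $1/3$.

**Example 4.1 (Cont.)** Let $k\ge4$. The restricted estimator has error $O_p(n^{-1/3})$ under a finite variance. The unrestricted estimator misses that rate for the errors above whenever $2\le p<4(k-1)/(k+1)$. At $p=2$,
$$|\hat b_n-b_0|=n^{-2/(k+3)+o_p(1)}.$$
For Student errors with three degrees of freedom and $k\ge8$, the exponent is $(k+5)/(4k+8)<1/3$.

These lower bounds on the index error use only one competitor and a bound on the gain near $b_0$. They therefore persist, as does Theorem 4.4, when the index ranges over the whole unit sphere. That is the estimator studied by Balabdaoui, Durot and Jankowski (2019).

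**Example 4.2 (Cont.)** Every member of this family satisfies (i)–(iii). Letting $\kappa\downarrow0$ shows that, when no identification condition is imposed, an exponent $\rho<1/3$ in Theorem 4.5 cannot be increased. In particular, let $k\ge4$. The boundedness of $y$ in Tanaka's cube-root result can be replaced by $(M_p)$ if and only if
$$p\ge1+2\beta=3-\frac4{k+1}.$$
For the unrestricted estimator, the corresponding condition is $p\ge6\beta$.

## 5 Conclusions

The order of the entropy of the linear index class does not depend on the dimension, but the number of moments that least squares needs does. Under (i)–(iii) and for $k\ge4$, this paper has found the exact worst-case thresholds for the cube-root rate within the range $p\ge2$, and the exact exponents below them. It has also located the consistency threshold of the unrestricted estimator. With a regularly identified index, confining the fitted link to $[0,1]$ restores the cube-root rate under a bounded conditional variance.

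The lower bounds concern particular designs, and other designs may need fewer moments. Two boundary cases are left open: consistency at $p=2\beta$, and the rate at $(k,p)=(3,2)$.
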